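# An Almost-Linear-Time Approximation Scheme for Data Aggregation Lifetime with Disk Ranges in the Plane

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies maximum lifetime routing for data aggregation under the first order radio model. For $K$ sensors and a link set $\mathcal L$, the aggregation tree algorithm of Xue, Cui and Nahrstedt finds a $(1-2\epsilon)$-approximation in time $O(\epsilon^{-2}K\log K\,(|\mathcal L|+K\log K))$, which is cubic in a dense network. We consider networks in the plane in which each sensor reaches exactly the nodes within its own range, and whose data are integers bounded by $U$. For $N$ nodes, including any number of base stations, we compute a $(1-\epsilon)$-approximation deterministically with $N^{1+o(1)}\epsilon^{-5/2}\log^{O(1)}(U/\epsilon)$ real-number operations. The bound is independent of the number of links, and no range or energy constraint is relaxed. For fixed $\epsilon$ and polynomial $U$, it is optimal up to the factor $N^{o(1)}$.

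**Keywords:** sensor network, network lifetime, minimum-cost flow, transmission graph

## 1. Introduction

A sensor network relays its readings to base stations until some battery is empty. The choice of routes determines when this happens, and the best choice is the solution of a linear program [7]. Xue, Cui and Nahrstedt [16] observed that one shortest path tree can serve all sources at once. Their main theorem gives a $(1-2\epsilon)$-approximation with $O(\epsilon^{-2}K\log K)$ such trees. The resulting time bound is at least quadratic in $K$, and it is cubic in a dense deployment.

Flow algorithms have since become almost linear in the number of links [2,8,9]. A sensor network, however, is described by a few numbers per node, while it may have quadratically many links. Even for equal ranges, the known compressed representations of the links by complete bipartite graphs have size about $K^{4/3}$ [3]. This leaves two questions:

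- Can the lifetime be approximated in time almost linear in the number of *nodes*, however dense the network is?
- Can this be done with exact and unequal ranges, unequal batteries and several base stations?

We answer both positively for networks in the plane. We cover the links by *blocks*. The senders of a block can all reach each other, and each receiver can be reached by a sizable fraction of them. Replacing every block by one *hub* gives a small network, which forgets who can reach whom. A minimum-cost flow in this network decides how much data each receiver gets, and a geometric search then finds actual senders for that data.

The difficulty is that a receiver may look cheap because of one sender that many other receivers also want. We therefore give each receiver an *allowance*, charge extra for flow above it, and enlarge it according to the dual of the flow problem. We prove that the total mispricing is then of lower order.

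The main contribution is Theorem 1: a deterministic $(1-\epsilon)$-approximation in time
$$N^{1+o(1)}\epsilon^{-5/2}\log^{O(1)}(U/\epsilon).$$
For fixed $\epsilon$ and polynomial $U$, this lowers the exponent in [16] from between 2 and 3 to 1. In dense networks it is also faster than any method that lists the links. The theorem has three costs relative to [16]: the links must be defined by ranges in the plane, the time depends polylogarithmically on $U$, and there is an extra factor $\epsilon^{-1/2}$, up to logarithms.

Section 2 gives the model. Section 3 presents the hub-based algorithm and its analysis. Section 4 supplies the geometric parts and proves the main theorem. Section 5 discusses related work, and Section 6 concludes.

## 2. Model and problem formulation

### 2.1. Network model

There are $N$ nodes at distinct points of $\{0,\dots,U\}^2$, where $U\ge2$. Of these, $K<N$ are sensors and the others are sinks with unlimited energy. Sensor $u$ has an energy reserve $E_u\in\{1,\dots,U\}$, a demand $D_u\in\{0,\dots,U\}$, and a range $R_u$ with $R_u^2\in\{0,\dots,2U^2\}$. The largest value means unlimited range. Some demand is positive, and data may be delivered to any sink.

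Let $\delta_{uv}$ be the Euclidean distance. For a sensor $u$ and a node $v\ne u$, the pair $(u,v)$ is a link exactly when $\delta_{uv}\le R_u$. As in [16], sending one unit costs $\alpha+\beta\delta_{uv}^m$, receiving it costs $\alpha$, and relays do not compress data. Here $\alpha,\beta\in\{0,\dots,U\}$ are not both zero, and $m\ge1$ is a fixed constant.

Operations on real numbers, including exponentials and logarithms, take unit time. We write $z_+=\max\{z,0\}$, and $\hat O(\cdot)$ hides factors $N^{o(1)}\log^{O(1)}(U/\epsilon)$.

### 2.2. Problem formulation: Routing within budgets

A *routing* assigns rates $f_{uv}\ge0$ to the links so that outflow minus inflow equals $D_u$ at every sensor $u$. Put $c_{uv}=2\alpha+\beta\delta_{uv}^m$. By flow conservation, the power spent by $u$ on sending and receiving is
$$W_u(f)=\sum_v c_{uv}f_{uv}-\alpha D_u .$$
The lifetime of $f$ is $T(f)=\min_u E_u/W_u(f)$. Let $T^*$ be its maximum, or $0$ if there is no routing. By path decomposition, $T^*$ is the optimum of the multicommodity program in [16].

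Until Theorem 1 we assume $0<\epsilon\le1/20$. In the *budget problem* we are given numbers $B_u>0$. We must either return a routing with
$$\sum_v c_{uv}f_{uv}\le(1+9\epsilon)B_u\quad\text{for all }u,$$
or reject. Rejection is forbidden if the budgets are *feasible*, meaning that some routing has $\sum_v c_{uv}f_{uv}\le B_u$ for all $u$. Let $c_{\max}=2\alpha+\beta(2U)^m$.

**Proposition 1.** By solving $\hat O(1)$ budget problems, one can find a routing of lifetime at least $(1-19\epsilon)T^*$ or determine that no routing exists. These problems have integer demands of size $(NU)^{O(1)}$ and satisfy
$$Nc_{\max}\le B_u\le (NU)^{O(1)}.\tag{1}$$

*Proof:* The budgets $B_u=\lambda E_u+\alpha D_u$ are feasible exactly when $\lambda\ge1/T^*$. If a routing exists, then $1/U\le 1/T^*\le KUc_{\max}$. Indeed, some sensor spends power at least 1, and routing on simple paths sends at most $KU$ through any sensor.

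Consider the values $\lambda=(1+\epsilon)^i/U$, $i\ge0$, up to the first one that is at least $KUc_{\max}$. If the last is rejected, there is no routing. Otherwise regard $i=-1$ as rejected and bisect to find an accepted value whose predecessor is rejected. This value satisfies $\lambda\le(1+\epsilon)/T^*$. Every routing has $W_u\ge\alpha D_u$, so the returned one satisfies
$$W_u\le(1+9\epsilon)\lambda E_u+9\epsilon\alpha D_u\le(1+9\epsilon)\lambda E_u+9\epsilon W_u .$$
Its lifetime is at least $\frac{1-9\epsilon}{(1+9\epsilon)(1+\epsilon)}T^*\ge(1-19\epsilon)T^*$.

To obtain (1), multiply the demands and budgets by $NU\lceil c_{\max}\rceil$, and divide the returned routing by the same number. □

A routing also encodes a schedule of aggregation trees in the sense of [16], or of forests if there are several sinks. First cancel its cycles, in $O(\log N)$ amortized time per used link [15]. Then let each sensor with positive outflow independently choose parent $v$ with probability $f_{uv}/\sum_{v'}f_{uv'}$. The result is a forest that joins every source to a sink.

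The traffic reaching $u$ is independent of the choice made by $u$. By induction in topological order, the expected rate on $(u,v)$ is therefore $f_{uv}$. Using each forest for a share of time equal to its probability achieves $T(f)$. It thus suffices to output $f$.

## 3. Hub-based algorithm

### 3.1. Problem reformulation: Blocks and hub flows

A *block* $k$ has a level $j\ge0$ with $2^j\le2U$, a nonempty set $X_k$ of sensors called senders, and a set $Y_k$ of nodes called receivers. A pair $(k,v)$ with $v\in Y_k$ is a *port*. Table 1 defines the associated quantities. We allow $v\in X_k(v)$; loops will be discarded at the end.

*Table 1. Notation for a block $k$ of level $j$.*

| Notation | Description |
|---|---|
| $C_k=2\alpha+\beta2^{jm}$ | Base cost |
| $X_k(v)=\{u\in X_k:\delta_{uv}\le\min(R_u,2^{j+1})\}$ | Senders that can serve $v$ |
| $g_{kuv}=(c_{uv}-C_k)_+$ | Excess cost, for $u\in X_k(v)$ |
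| $Q_k=\sum_{u\in X_k}\lceil B_u/C_k\rceil$ | Capacity |
| $B(X)=\sum_{u\in X}B_u$ | Budget of a set |

With $\gamma=2^m$, the definitions and (1) give
$$C_k+g_{kuv}\le\gamma C_k,\qquad C_k\lceil B_u/C_k\rceil\le2B_u,\qquad |Y_k|\le Q_k\le 2B(X_k)/C_k.\tag{2}$$

A *block system* with parameters $\rho,L\ge1$ is a family of blocks with the following properties.

- **(B1)** Every ordered pair of distinct senders of block $k$ is a link of cost $c_{uu'}\le C_k$.
- **(B2)** Every link $(u,v)$ has a *home* block $k$ with $v\in Y_k$, $u\in X_k(v)$ and $c_{uv}=C_k+g_{kuv}$.
- **(B3)** Every port satisfies $B(X_k(v))\ge B(X_k)/\rho$.
- **(B4)** Every sensor is a sender in at most $L$ blocks.

Its size is $Z=N+\sum_k(|X_k|+|Y_k|)$. Section 4 constructs a system with $\rho,L=\hat O(1)$ and $Z=\hat O(N)$.

The *hub network* has a vertex for each sensor, one vertex for all sinks together, and a hub for each block. Each $u\in X_k$ has an entry arc to hub $k$, of capacity $\lceil B_u/C_k\rceil$. Hub $k$ has an arc to each $v\in Y_k$.

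A *hub flow* $(a,b)$ puts $a_{ku}\ge0$ on the entry arcs and $b_{kv}\ge0$ on the port arcs. It respects the capacities, is conserved at hubs, and has net outflow $D_u$ at each sensor. In particular, $\sum_vb_{kv}\le Q_k$.

The algorithm accumulates the entry flows in variables $A_{ku}$. It also keeps the amounts $x_{kuv}$ actually sent to $v\in Y_k$ by $u\in X_k(v)$, storing only the nonzero ones. Put $x_{ku}=\sum_vx_{kuv}$ and
$$\Lambda_u=\sum_{k:\,u\in X_k}\Big(\sum_v g_{kuv}x_{kuv}+C_k\max\{A_{ku},x_{ku}\}\Big).$$

**Lemma 1.** Let $(a^i,b^i)$, $1\le i\le t$, be hub flows and let $A=\sum_ia^i$. Suppose $x\ge0$ satisfies $\sum_ux_{kuv}=\sum_ib^i_{kv}$ at every port. Then a routing with $\sum_vc_{uv}f_{uv}\le\Lambda_u/t$ for all $u$ can be built in time linear in $Z$ plus the support size of $x$.

*Proof:* Send $x_{kuv}$ from $u$ to $v$. Conservation at hub $k$ gives $\sum_uA_{ku}=\sum_ux_{ku}$. By (B1), the senders with $A_{ku}>x_{ku}$ can therefore send their surpluses directly to those with $A_{ku}<x_{ku}$, filling the deficits exactly. A greedy pairing uses at most $|X_k|$ links.

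As a sender of block $k$, sensor $u$ now has net outflow $A_{ku}$. As a receiver it has inflow $\sum_ib^i_{ku}$. Its total net outflow is thus $tD_u$. Its cost in block $k$ is at most
$$\sum_v(C_k+g_{kuv})x_{kuv}+C_k(A_{ku}-x_{ku})_+,$$
which is the corresponding term of $\Lambda_u$. Discard loops and divide by $t$. □

### 3.2. Algorithm

Let $Q=\max_kQ_k$, and set
$$\Gamma=2\gamma\rho L(8\log_2Q+23),\qquad \eta=\frac{\epsilon}{\Gamma},\qquad H=\Big\lceil\frac{L+\ln(2K)}{\epsilon\eta}\Big\rceil,\qquad \Phi_{\max}=2Ke^{\eta(1+8\epsilon)H}.$$
The potential is $\Phi=\sum_u\phi_u$, where
$$\phi_u=\prod_{k:\,u\in X_k}\left[\exp\Big(\frac{\eta}{B_u}\sum_vg_{kuv}x_{kuv}\Big)\cdot\frac{e^{\eta C_kA_{ku}/B_u}+e^{\eta C_kx_{ku}/B_u}}{2}\right].$$
Initially $\Phi=K$. Expanding the product writes $\phi_u$ as an average of at most $2^L$ terms $e^{\eta\ell/B_u}$. Each $\ell$ is a linear form in which $A_{ku}$ has coefficient $0$ or $C_k$, and $x_{kuv}$ has coefficient $g_{kuv}$ or $C_k+g_{kuv}$. The largest of these forms equals $\Lambda_u$, so $\phi_u\ge2^{-L}e^{\eta\Lambda_u/B_u}$. By the choice of $H$,
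$$\Phi\le\Phi_{\max}\quad\Longrightarrow\quad\Lambda_u\le(1+9\epsilon)HB_u\ \text{ for all }u.\tag{3}$$

Define the *prices*
$$y_{ku}=\frac1\eta\frac{\partial\Phi}{\partial A_{ku}},\qquad p_{kuv}=\frac1\eta\frac{\partial\Phi}{\partial x_{kuv}},\qquad \pi_{kv}=\min_{u\in X_k(v)}p_{kuv}.$$
By the expansion, potentials and prices never decrease when $A$ and $x$ increase. If every form of $u$ grows by at most $hB_u$, then its prices grow by a factor of at most $e^{\eta h}$. Differentiation gives, with $w_u=\phi_u/B_u$,
$$p_{kuv}=z_{ku}+w_ug_{kuv},\qquad\text{where } z_{ku}=w_uC_k-y_{ku}\in(0,w_uC_k).\tag{4}$$

The smallest $w_u$ in a set is at most its budget-weighted average over that set. Hence (2), (4) and (B3) bound all port prices of a block by one number:
$$\pi_{kv}\le\gamma C_k\frac{\sum_{u\in X_k(v)}\phi_u}{B(X_k(v))}\le\Pi_k:=\frac{2\gamma\rho}{Q_k}\sum_{u\in X_k}\phi_u.\tag{5}$$
By (B4),
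$$\sum_kQ_k\Pi_k\le2\gamma\rho L\,\Phi.\tag{6}$$

The algorithm **HubRouting** is shown in Table 2. It calls a routine $\mathrm{Cheapest}(k,v)$, which returns some $u\in X_k(v)$ whose current price satisfies $p_{kuv}\le(1+\epsilon)\pi_{kv}$.

Each port has a counter $s_{kv}$, which determines its allowance $\kappa_{kv}$. Line 6 finds a hub flow that approximately minimizes
$$\sum y_{ku}a_{ku}+\sum\tilde\pi_{kv}b_{kv}+\sum P_k(b_{kv}-\kappa_{kv})_+,\tag{7}$$
where $P_k$ is a surcharge on flow above the allowance. It also finds multipliers $\sigma_{kv}$ for the allowances, which raise the counters in Line 7. Lines 8–10 assign the flow to actual senders in small steps.

*Table 2. Algorithm for the budget problem.*

```
HubRouting   (reject immediately if an update makes Φ > Φmax)
 1  if no hub flow exists then reject
 2  A ← 0, x ← 0
 3  for t = 1 to H do
 4     for each block k with t = 1 or Π_k > P_k/2:
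           P_k ← 4Π_k, and s_kv ← 0 for all v in Y_k
 5     for each port: κ_kv ← 2^⌊s_kv⌋, π̃_kv ← price of Cheapest(k,v)
 6     compute (a,b) and σ by Lemma 2
 7     s_kv ← s_kv + σ_kv/P_k for each port;  A ← A + a
 8     for each port (k,v), starting with rest ← b_kv, while rest > 0 do
 9         u ← Cheapest(k,v);  h ← min{rest, B_u/(γ C_k)}
10         x_kuv ← x_kuv + h;  rest ← rest − h
11  return the routing of Lemma 1
```

### 3.3. Analysis

We use the following published result.

**Fact 1** ([2, Theorem 1.1]). Consider a directed graph with $n$ arcs whose demands, capacities and costs are integers of absolute value at most $W$. An exact minimum-cost flow can be computed deterministically in time $n^{1+o(1)}\log^2W$.

This includes maximum flow, and so implements Line 1.

**Lemma 2.** Two minimum-cost flow computations, on $O(Z)$ arcs with integers of size $(\rho ZU/\epsilon)^{O(1)}$, give a hub flow $(a,b)$ and numbers $\sigma_{kv}\in[0,P_k]$ such that:

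(i) $\sigma_{kv}=0$ whenever $\kappa_{kv}>Q_k$;

(ii) for every hub flow $(a',b')$, the value (7) is at most
$$\sum y_{ku}a'_{ku}+\sum\tilde\pi_{kv}b'_{kv}+\sum\sigma_{kv}(b'_{kv}-\kappa_{kv})+\epsilon\Phi .$$

*Proof:* Round $y,\tilde\pi,P$ down to multiples $\bar y,\bar\pi,\bar P$ of $q=\epsilon\Phi/(3\sum_kQ_k)$. This changes (7) by at most $\epsilon\Phi$. All these numbers are $O(\rho\Phi)$, so division by $q$ gives integers of the stated size.

Give the entry arcs the costs $\bar y$. Replace each port arc by two parallel arcs. The first has cost $\bar\pi_{kv}$ and capacity $\min\{\kappa_{kv},Q_k+1\}$. The second has cost $\bar\pi_{kv}+\bar P_k$ and capacity $Q_k+1$. An arc of capacity $Q_k+1$ is never saturated. Let $(a,b)$ be given by a minimum-cost flow.

The residual graph has no negative cycle. Add a root with a zero-cost arc to every vertex. Send one unit from the root to every vertex at minimum cost, with all capacities set to the number of vertices. An optimal such flow uses only arcs on shortest paths and reaches every vertex. A traversal of its support therefore gives all distances from the root.

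For each arc of the hub network, let $\Delta$ be the distance of its head minus that of its tail. Then $\text{cost}-\Delta\ge0$ on unsaturated arcs, and $\text{cost}-\Delta\le0$ on arcs that carry flow.

Put $\sigma_{kv}=(\Delta_{kv}-\bar\pi_{kv})_+$. The second arc is unsaturated, so $\sigma_{kv}\le\bar P_k\le P_k$. If $\kappa_{kv}>Q_k$, the first is unsaturated too, which proves (i).

The product of flow and $\text{cost}-\Delta$ is $-\sigma_{kv}\kappa_{kv}$ on the first arc and $0$ on the second. The second carries at least $(b_{kv}-\kappa_{kv})_+$. Hence
$$\bar\pi_{kv}b_{kv}+\bar P_k(b_{kv}-\kappa_{kv})_+\le\Delta_{kv}b_{kv}-\sigma_{kv}\kappa_{kv}.$$
On entry arcs, $(\bar y_{ku}-\Delta_{ku})a_{ku}\le(\bar y_{ku}-\Delta_{ku})a'_{ku}$. The sum of $\Delta$ times flow over all arcs depends only on the demands, so it is the same for $(a,b)$ and $(a',b')$. Adding these relations bounds the rounded value of (7) by
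$$\sum\bar y_{ku}a'_{ku}+\sum\Delta_{kv}b'_{kv}-\sum\sigma_{kv}\kappa_{kv}.$$
Since $\bar y\le y$ and $\Delta_{kv}\le\tilde\pi_{kv}+\sigma_{kv}$, (ii) follows. □

From now on, a superscript $i$ on $\Phi,y,\pi,\Pi$ denotes the value at the end of round $i$, with $i=0$ for the initial value. On $a,b,\kappa,\sigma,P$ it denotes the value used in round $i$. For a fixed hub flow $(a^*,b^*)$, define the error of block $k$ in round $i$ as
$$\mathcal E^i_k=\sum_{v\in Y_k}\Big[b^i_{kv}(\pi^i_{kv}-\pi^{i-1}_{kv})-P^i_k(b^i_{kv}-\kappa^i_{kv})_++\sigma^i_{kv}(b^*_{kv}-\kappa^i_{kv})\Big].$$
The next lemma is the key step. It bounds the error of all rounds together by the potential of the last round alone.

**Lemma 3.** For every $t$, $\ \sum_{i\le t}\sum_k\mathcal E^i_k\le\Gamma\Phi^t$.

*Proof:* Fix $k$, and omit it from all symbols except $Q_k$. The resets in Line 4 divide rounds $1,\dots,t$ into *epochs*. Consider an epoch $i_0,\dots,i_1$ with surcharge $P$. Let $s_v$ be the counter of $v$ after round $i_1$. Unless restricted further, sums over $i$ range over this epoch.

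A counter grows by at most 1 per round. By Lemma 2(i), it grows only while it is below $\log_2Q_k+1$. Hence $\sum_i\sigma^i_v=Ps_v\le P(\log_2Q_k+2)$, and
$$\sum_i\sum_v\sigma^i_vb^*_v\le Q_kP(\log_2Q_k+2).\tag{8}$$

For $0\le h\le1$ we have $2^{s+h}-2^s\le h2^s\le2h\,2^{\lfloor s\rfloor}$. Summing over the increments of the counter gives
$$2^{s_v}\le1+\frac2P\sum_i\sigma^i_v\kappa^i_v.\tag{9}$$

Let $i_0\le i<i_1$. Round $i+1$ has no reset, so (5) gives $\pi^i_v\le\Pi^i\le P/2$. Prices are nonnegative and nondecreasing, so
$$b^i_v(\pi^i_v-\pi^{i-1}_v)-P(b^i_v-\kappa^i_v)_+\le\kappa^i_v(\pi^i_v-\pi^{i-1}_v)\le2^{s_v}(\pi^i_v-\pi^{i-1}_v).$$
Over these rounds the right side telescopes to at most $2^{s_v}P/2$. By (9), this is at most $P/2+\sum_i\sigma^i_v\kappa^i_v$. The last sum cancels the terms $-\sigma^i_v\kappa^i_v$ in the errors.

In round $i_1$ we use only $\sum_vb^{i_1}_v\pi^{i_1}_v\le Q_k\Pi^{i_1}$. Together with (8) and $|Y|\le Q_k$, this gives
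$$\sum_i\mathcal E^i\le Q_k\Pi^{i_1}+Q_kP(\log_2Q_k+5/2).$$

Now sum over the epochs. The surcharge more than doubles at each reset after the first, and its last value is at most $4\Pi^t$. So the surcharges sum to at most $8\Pi^t$. In every epoch but the last, $\Pi^{i_1}$ is a quarter of the next surcharge. So the values $\Pi^{i_1}$ sum to at most $3\Pi^t$.

The total error of the block is therefore at most $Q_k\Pi^t(8\log_2Q_k+23)$. Summing over blocks and applying (6) completes the proof. □

**Lemma 4.** If the budgets are feasible, **HubRouting** does not reject.

*Proof:* Let $f^*$ be a routing within the budgets. Send the flow of each link through the hub of its home block. By (B2), this gives a hub flow $(a^*,b^*)$, since $C_ka^*_{ku}\le\sum_vc_{uv}f^*_{uv}\le B_u$. Thus Line 1 does not reject. In the home block of a link, (4) gives $y_{ku}+p_{kuv}=w_uc_{uv}$. Hence at all times
$$\sum y_{ku}a^*_{ku}+\sum\pi_{kv}b^*_{kv}\le\sum_uw_u\sum_vc_{uv}f^*_{uv}\le\Phi.\tag{10}$$

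Suppose the algorithm rejects in round $t\le H$. For the analysis, complete that round using exactly cheapest senders. Then $\Phi^t>\Phi_{\max}$.

By (2), Line 7 raises each linear form of $u$ by at most $2LB_u$, and one execution of Line 10 raises it by at most $B_u$. A sender chosen in round $i$ has price at most $(1+\epsilon)\pi^i_{kv}$ when it is chosen. Both $e^{2\eta L}$ and $(1+\epsilon)e^\eta$ are at most $e^{2\epsilon}$. Integrating the derivatives of $\Phi$ along the updates gives
$$\Phi^i-\Phi^{i-1}\le\eta e^{2\epsilon}\Big(\sum y^{i-1}_{ku}a^i_{ku}+\sum\pi^i_{kv}b^i_{kv}\Big).$$

In round $i$ we have $\pi^{i-1}\le\tilde\pi\le(1+\epsilon)\pi^{i-1}$. Write $\pi^i=\pi^{i-1}+(\pi^i-\pi^{i-1})$, apply Lemma 2(ii) to $(a^*,b^*)$, and use (10). This bounds the expression in parentheses by
$$(1+2\epsilon)\Phi^{i-1}+\sum_k\mathcal E^i_k .$$
By Lemma 3 and $\eta\Gamma=\epsilon$, every $t'\le t$ satisfies
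$$\Phi^{t'}\le K+\eta e^{4\epsilon}\sum_{i=0}^{t'-1}\Phi^i+\epsilon e^{2\epsilon}\Phi^{t'}.$$
For $\epsilon\le1/20$ we have $1-\epsilon e^{2\epsilon}\ge e^{-2\epsilon}$ and $e^{6\epsilon}\le1+8\epsilon$. Therefore
$$\Phi^{t'}\le2K+\eta(1+8\epsilon)\sum_{i=0}^{t'-1}\Phi^i.$$
Induction gives $\Phi^t\le2K(1+\eta(1+8\epsilon))^t\le\Phi_{\max}$, a contradiction. □

A *search operation* is a call to Cheapest, or a change of the pair $(z_{ku},w_u)$ of one sender in one block.

**Proposition 2.** Given a block system with $\rho,L=\hat O(1)$, **HubRouting** solves the budget problem with $\hat O(Z\epsilon^{-2})$ search operations and $\hat O(Z\epsilon^{-2})$ further time.

*Proof:* Correctness follows from Lemma 4, implication (3) and Lemma 1.

There are $H=\hat O(\epsilon^{-2})$ rounds. By Fact 1 and Lemma 2, Lines 4–7 take $\hat O(Z)$ time and $O(Z)$ search operations per round.

Call a step in Lines 9–10 *full* if $h=B_u/(\gamma C_k)$. Each port has at most one other step per round. A full step adds $B_u/\gamma$ to $\sum_kC_kx_{ku}$. By (3), this sum is at most $2HB_u$ until a rejection occurs. There are thus at most $2\gamma HK+1$ full steps. Each step changes the potential of one sensor, and so affects at most $L$ blocks. □

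## 4. Geometric implementation

### 4.1. Constructing the blocks

We use Matoušek's partition theorem for shallow planes. A plane *crosses* a relatively open simplex if it meets the simplex without containing it.

**Fact 2** ([13]). There is a constant $c_0$ with the following property. Given $n$ points in $\mathbb R^3$ and $2\le r\le n^{1/c_0}$, one can partition the points, deterministically and in time $O(n\log r)$, into classes of between $n/r$ and $4n/r$ points, each enclosed in a simplex. Every plane with at most $n/r$ points on one of its open sides crosses at most $c_0\log r$ of the simplices.

**Lemma 5.** A block system with $\rho,L=\hat O(1)$ and $Z=\hat O(N)$ can be built in time $\hat O(N)$.

*Proof:* For each level $j$, lay a grid of side $2^{j-1}$. Divide the sensors with $R_u\ge2^j$ into *groups* according to their cell and the value of $\lfloor\log_2B_u\rfloor$. A cell has diameter less than $2^j$, so every subset of a group satisfies (B1).

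Let $S_u=\min\{R_u^2,4^{j+1}\}$, and lift the sensor at $u=(u_1,u_2)$ to $\hat u=(u_1,u_2,|u|^2-S_u)$. By integrality, $\delta_{uv}^2\le S_u$ holds exactly when $\hat u$ lies in the open halfspace
$$\mathcal H_v=\{\zeta\in\mathbb R^3:\ \zeta_3-2v_1\zeta_1-2v_2\zeta_2+|v|^2<1/2\}.$$
No lifted point lies on its boundary.

Put $r=2^{\lceil\sqrt{\log_2N}\rceil+3}$. Build a tree on each lifted group by applying Fact 2 recursively. A set of fewer than $r^{c_0}$ points is *small*, and its children are its singletons. The depth is $O(\sqrt{\log N})$. Each tree node defines a block of level $j$, whose senders are the sensors of that node. Hence (B4) holds with $L=O(\log U\sqrt{\log N})$.

To define the receivers, each network node $v$ searches the tree of every group whose cell is within distance $2^{j+1}$ of $v$. By (1), there are $O(\log^2(NU))$ such groups over all levels. At a tree node with sender set $X$, the search proceeds as follows.

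1. If $X$ is small, make $v$ a receiver of each singleton child that lies in $\mathcal H_v$.
2. Otherwise, suppose that some child's simplex lies in $\mathcal H_v$, or that the boundary of $\mathcal H_v$ crosses more than $c_0\log r$ of these simplices. Make $v$ a receiver of $X$, and do not descend.
3. Otherwise, descend into the children whose simplices are crossed.

In case 2, at least $|X|/r$ points of $X$ lie in $\mathcal H_v$, by the class sizes or by the crossing bound. Budgets within a group differ by a factor of at most 2. So (B3) holds with $\rho=2r$; it is trivial in case 1.

The children skipped in case 3 have no point in $\mathcal H_v$. Consider a link with $2^j\le\delta_{uv}<2^{j+1}$. Its tail belongs to a group of level $j$ that $v$ searches, and $\hat u\in\mathcal H_v$. The search therefore makes $v$ a receiver of a block containing $u$. Since $c_{uv}\ge C_k$ for this block, (B2) holds.

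One search visits $(c_0\log r)^{O(\sqrt{\log N})}=N^{o(1)}$ tree nodes and spends $r^{O(1)}=N^{o(1)}$ time at each. This gives the bounds on size and time. □

### 4.2. Finding a cheapest sender

**Fact 3** ([5, Theorem 4.2]). A set of at most $n$ points in $\mathbb R^3$ can be maintained deterministically under insertions and deletions in $O(\log^4n)$ amortized time, so that an extreme point in a given direction is found in $O(\log^2n)$ time.

Lifting $u$ to $(u_1,u_2,|u|^2-o)$, this structure maintains planar points $u$ with offsets $o$ and minimizes $\delta_{uv}^2-o$ for a query point $v$.

**Lemma 6.** While $\Phi\le\Phi_{\max}$, search operations can be supported in $\hat O(\epsilon^{-1/2})$ amortized time each, with the same initialization time per sender of each block. If $\beta=0$, both bounds are $\hat O(1)$.

*Proof:* Fix a block $k$ of level $j$. Let $\theta=\Theta(\sqrt\epsilon)$, with a sufficiently small constant. All constants below depend only on $m$. By (4), the price of sender $u$ at squared distance $\xi\le S_u$ is
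$$p(\xi)=z_{ku}+w_u\beta\,(\xi^{m/2}-\xi_0^{m/2})_+,\qquad \xi_0=4^j.$$
We will describe the receivers that $u$ can serve at price at most $\tau$ by disks whose squared radii are linear in $\tau$.

*Pieces.* Suppose $\beta>0$. Take the breakpoints $\xi_0$ and $\xi_i=\min\{S_u,\xi_0+(1+\theta)^{i-1}\}$ for $i\ge1$, stopping when $S_u$ is reached. There are $O(\theta^{-1}\log U)$ of them. Squared distances are integers, so none lies strictly between $\xi_0$ and $\xi_1$.

For $i\ge1$, let $d_i$ be the maximum of $p'$ on the piece $[\xi_i,\xi_{i+1}]$. The piece has length at most $\theta(\xi_i-\xi_0)$, so $p'$ varies on it by a factor $1+O(\theta)$. On $(\xi_0,4\xi_0]$ it varies by a constant factor, so $p(\xi_i)=\Omega(d_i(\xi_i-\xi_0))$. Since $\xi_i-\xi_0\ge1$, we obtain
$$d_i=O(p(\xi_i)),\qquad p(\xi_{i+1})-p(\xi_i)=O(\theta)\,p(\xi_i).\tag{11}$$

*Records.* A *record* of $u$ consists of an interval $J$ and a linear function $o+\nu\tau$. It *covers* $(v,\tau)$ if $\tau\in J$ and $\delta_{uv}^2\le o+\nu\tau$. We create two kinds.

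- Each breakpoint gives a flat record, with $J=[p(\xi_i),\infty)$ and the constant function $\xi_i$.
- Each piece with $p(\xi_{i+1})>(1+\theta^2)p(\xi_i)$ gives a sloped record, with $J=[p(\xi_i),p(\xi_{i+1}))$ and the function $\xi_i+\nu(\tau-p(\xi_i))$. Here $\nu$ is the largest integer power of $1+\theta$ that is at most $1/d_i$.

If a record of $u$ covers $(v,\tau)$, then $u\in X_k(v)$ and $p_{kuv}\le\tau$. This is clear for flat records. For a sloped record, $\nu d_i\le1$ shows that its function has a value $\hat\xi\le\xi_{i+1}\le S_u$ at $\tau$, and that
$$p(\hat\xi)\le p(\xi_i)+d_i\nu(\tau-p(\xi_i))\le\tau .$$

Conversely, let $\xi=\delta_{uv}^2\le S_u$ and $\tau\ge(1+c_1\theta^2)p(\xi)$, for a sufficiently large constant $c_1\ge1$. We show that some record of $u$ covers $(v,\tau)$. A flat record does so if $\xi\le\xi_0$ or $\xi$ is a breakpoint. Otherwise $\xi$ lies inside a piece $i\ge1$, and a flat record again suffices if $\tau\ge p(\xi_{i+1})$. In the remaining case the piece has a sloped record and $\tau\in J$. By (11),
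$$\frac{\xi-\xi_i}{\nu}\le(1+O(\theta))\big(p(\xi)-p(\xi_i)\big)\le p(\xi)-p(\xi_i)+O(\theta^2)p(\xi)\le\tau-p(\xi_i),$$
so this record covers $(v,\tau)$.

Few slopes are relevant to a given $\tau$. If $\tau$ lies in the interval of a sloped record, then $d_i=O(\tau)$ by (11). Also
$$4^{j+1}d_i\ge p(\xi_{i+1})-p(\xi_i)\ge\theta^2\tau/2 .$$
Thus $\nu\tau$ lies between $\Omega(1)$ and $O(U^2/\theta^2)$. This leaves $O(\theta^{-1}\log(U/\theta))$ possible slopes, including zero.

*Storage.* Every price $p_{kuv}$ lies between $C_k/(2B_u)$ and $\gamma\Phi_{\max}$, and $\ln\Phi_{\max}=\hat O(1/\epsilon)$. Take as *thresholds* the powers of $1+\theta^2$, from below the smallest of these lower bounds to above $2\gamma\Phi_{\max}$. There are $(NU/\epsilon)^{O(1)}$ of them.

In an implicit balanced binary tree over the thresholds, each interval $J$ splits into logarithmically many tree nodes. For each pair of a tree node and a slope, keep the corresponding records in one structure of Fact 3. These structures are created on demand and kept in a balanced search tree. Replacing all records of a sender takes $\hat O(1/\theta)$ amortized time.

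*Queries.* To test whether $(v,\tau)$ is covered, visit each ancestor of $\tau$ with each possible slope $\nu$, and compare $\min(\delta_{uv}^2-o)$ with $\nu\tau$. This takes $\hat O(1/\theta)$ time. The test fails if $\tau<\pi_{kv}$, and it succeeds if $\tau\ge(1+c_1\theta^2)\pi_{kv}$.

Bisection finds a failing threshold whose successor succeeds; this does not require the test to be monotone. The sender found at the successor has price at most
$$(1+\theta^2)(1+c_1\theta^2)\pi_{kv}\le(1+\epsilon)\pi_{kv}.$$

If $\beta=0$, then $p$ is constant. One flat record with the function $S_u$ suffices for each sender, and only slope zero is tested. □

### 4.3. Analysis

**Theorem 1.** Consider a network as in Section 2.1, with $N$ nodes in the plane, links defined by individual ranges, integer data bounded in terms of $U$, and any number of sinks. For every $\epsilon\in(0,1)$, a deterministic algorithm finds a routing of lifetime at least $(1-\epsilon)T^*$, or reports correctly that no routing exists, with
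$$N^{1+o(1)}\,\epsilon^{-5/2}\,\log^{O(1)}(U/\epsilon)$$
real-number operations. If $\beta=0$, the factor $\epsilon^{-5/2}$ becomes $\epsilon^{-2}$.

*Proof:* Apply Proposition 1 with accuracy $\epsilon/20$. For each of its $\hat O(1)$ budget problems, build the block system of Lemma 5 and run **HubRouting**. By Proposition 2, this takes $\hat O(N\epsilon^{-2})$ search operations and as much further time. Lemma 6 bounds the cost of the search operations. □

The case $\beta=0$ contains a classical flow problem.

**Corollary 1.** In such a network, let each sensor have a capacity in $\{1,\dots,U\}$ that limits its outflow. A $(1-\epsilon)$-approximate maximum flow from a given sensor to the sinks can be computed deterministically in time $\hat O(N\epsilon^{-2})$. In particular, this holds for unit disk graphs given by their integer coordinates.

*Proof:* Take $\alpha=1$ and $\beta=0$. Give the source demand 1 and energy equal to its capacity. Give every other sensor demand 0 and energy equal to twice its capacity. After cycles are cancelled, no flow enters the source. Multiplication by $T$ then maps routings of lifetime at least $T$ onto the feasible acyclic flows of value $T$. □

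An arbitrary, explicitly listed link set can also be handled. Use one block for each sensor and level, with that sensor as the only sender and its neighbors at that level as receivers. Then $\rho=1$ and searching is trivial, so Proposition 2 gives time $\hat O((N+|\mathcal L|)\epsilon^{-2})$. We claim no novelty for this variant, which is essentially the method of [14] with the solver of [2].

## 5. Related works

Chang and Tassiulas [7] applied the Garg–Könemann method [10] to maximum lifetime routing. Xue, Cui and Nahrstedt [16] saved a factor $K$ by routing on trees, and extended their algorithm to several sinks. Our problem and energy model are theirs.

Later general-purpose results give faster algorithms. The link formulation has $O(K)$ constraints, so the interior point method of Lee and Sidford [12] applies. Such methods remain preferable for very small $\epsilon$. Almost-linear minimum-cost flow [9,2] can serve as the oracle in the packing framework of Plotkin, Shmoys and Tardos [14]. Chen, Graur and Sidford [8] reduce the accuracy dependence of this approach to $1/\epsilon$ for directed multicommodity flow.

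All of these methods read every link. For polynomial $U$, Theorem 1 is faster than even a bound of $|\mathcal L|/\epsilon$ once the average degree exceeds $\epsilon^{-3/2}$ by a fixed power of $N$. Table 3 summarizes the comparison.

*Table 3. Time for a $(1-\epsilon)$-approximation with one sink, for $U$ and $1/\epsilon$ polynomial in $K$. Factors $K^{o(1)}$ are omitted.*

| Algorithm | Running time | Dense network, fixed $\epsilon$ |
|---|---|---|
| Path-based [7,10] | $K^2(\lvert\mathcal L\rvert+K)\epsilon^{-2}$ | $K^4$ |
| Aggregation tree [16] | $K(\lvert\mathcal L\rvert+K)\epsilon^{-2}$ | $K^3$ |
| Interior point [12] | $K^{5/2}$ | $K^{5/2}$ |
| Packing with a flow oracle [14,2] | $(\lvert\mathcal L\rvert+K)\epsilon^{-2}$ | $K^2$ |
| Theorem 1 (ranges in the plane) | $K\epsilon^{-5/2}$ | $K$ |

The closest geometric work is that of Cabello, Cheng, Cheong and Knauer [3]. They solve matching problems exactly by covering the links with complete bipartite graphs, replacing each by a hub, and running a flow algorithm. Their bound has exponent about $4/3$ for congruent disks, and their covers are larger for unequal disks. Our blocks need only be dense, which permits almost-linear size but makes Section 3 necessary.

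Cabello and Mulzer [4] find exact minimum vertex cuts in transmission graphs with unit capacities, in $O(N^{3/2}\operatorname{polylog}N)$ expected time. Near-linear approximations are known for matching in disk graphs [11], and for geometric set cover through multiplicative weights [6]. We know of no earlier almost-linear approximation scheme for the lifetime problem with exact ranges, or for the flow problem of Corollary 1.

Several of our ingredients are borrowed. Exponential potentials with a flow oracle follow [14], and small steps along a currently cheapest choice follow [10]. Stopping a tree search at a dense node is the idea behind Matoušek's halfspace reporting structure [13]. The multiplicative growth of allowances resembles online set cover [1]. The parts we believe to be new are the dense-block relaxation with its repair in Lemma 1, the accounting in Lemma 3, and their combination with the search structure of Lemma 6.

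## 6. Conclusion

For sensor networks in the plane with range-defined links and polynomially bounded integer data, the maximum lifetime can be approximated to any fixed accuracy in time almost linear in the number of nodes. The algorithm never lists the links, and it respects every range exactly. The result is asymptotic, and we have not evaluated it by simulation. It remains open whether the exponent $5/2$ of $1/\epsilon$ can be lowered while the time stays almost linear in $N$.
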